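# Correlated random quantum channels: a threshold for the Bell state phenomenon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collins and Nechita studied the tensor product of two Haar random channels that are either independent or conjugate. We ask how much correlation is needed to leave the independent regime. For fixed output dimension $k$, fixed rational relative input dimension and unitarily invariant couplings, the answer is $\rho_c=1/\sqrt{k^2-1}$.

Up to $\rho_c$, every such pair has the same limiting operator norms, output set and minimum output entropy as an independent pair. Above $\rho_c$, an explicit matrix built from the two channels has outliers whose eigenspace overlaps the Bell state of the pair. Below $\rho_c$ we also construct a coupling that no test can reliably distinguish from independence. From $\rho_c$ on, no such coupling exists.

## 1. Introduction, motivation & plan

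Conjugate pairs of random channels produced the counterexamples to the additivity conjectures in [HW, Ha]. Collins and Nechita [CN] computed the output of a Bell state in two models. Independent channels give a flat spectrum, whereas conjugate channels give one large eigenvalue. They called this the Bell state phenomenon.

These two models are the endpoints of a scale of correlations $\rho\in[0,1]$. We ask where on this scale the second kind of behaviour begins. The output of the Bell state does not tell us. Once that state is adapted to the pair, its output is an affine function of $\rho$, with a large eigenvalue even at $\rho=0$ (Lemma 2.2). We therefore consider all inputs, and more generally everything that can be computed from the two channels.

We work with fixed output dimension $k$, a fixed rational ratio $t$ of input to dilation dimension, and unitarily invariant couplings. There is then a sharp transition at
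$$\rho_c=(k^2-1)^{-1/2},$$
which depends neither on $t$ nor on the coupling.

- For $\rho\le\rho_c$, the pair has the same strong limit as an independent pair. In particular, no input can exploit the correlation at leading order. For $\rho>\rho_c$ outliers appear, and they give an estimate of the Bell state with non-vanishing fidelity (Theorem 5.1).
- The correlation is always detectable when $\rho\ge\rho_c$. For $0<\rho<\rho_c$ there is a coupling for which it cannot be reliably detected, and for which the Bell state cannot be estimated (Theorem 4.1).
- In the main model $t=1/k$ of [CN], the output set itself changes at $(1+o(1))\rho_c$ as $k\to\infty$ (Theorem 6.1).

Earlier work determined the output set of one random channel [BCN], and of its product with a fixed channel [CFN2]. The papers [CFN1, FN] treat inputs that do not depend on the channels, and [CFN1] also replaces $\bar U$ by $U^*$ or $U^T$. Strong convergence of tensor products with independent legs is proved in [BCa, BCo, MS, CGV]. We know of no earlier result that locates a transition in the correlation between the legs.

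Several ideas are borrowed. Section 3 adapts the polynomial method of [CGTV, MS, CGV]. The threshold is of Kesten–Stigum type, and the matrices of Section 5 imitate the non-backtracking operators used for sparse graphs [BLM]. Counting invariants to test for correlation has a counterpart in graph matching [MWXY], and our generating function is the Hagedorn partition function of [AM].

The new ingredients are a noise whose harmonic coefficients decay at exactly the rate $\rho$, and a transfer from that one coupling to all the others.

Section 2 introduces the model. Section 3 shows that the mean number of outliers depends only on $\rho$. Section 4 treats detection, Section 5 proves the main theorem, and Section 6 concerns $t=1/k$.

## 2. Background on correlated channels and freeness

### 2.1. The model

Fix $k\ge2$ and a rational $t\in(0,1)$. Let $b$ be the least common multiple of $k$ and the denominator of $t$. The dimension $N=kn$ tends to infinity through multiples of $b$, and we put
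$$d=tN,\qquad D=k^2-1,\qquad \sigma=\sqrt{t(1-t)}.$$
We write $\mathbb C^N=\mathbb C^k\otimes\mathbb C^n$, and let $M_k$ and $\mathcal U(n)$ act on their respective factors. The normalized trace is $\operatorname{tr}$. The set of rank $d$ projections on $\mathbb C^N$ is $\mathrm{Gr}$. For $P,Q\in\mathrm{Gr}$, set $p=(P-t)/\sigma$ and $q=(Q-t)/\sigma$. Then $\operatorname{tr}p=0$ and
$$p^2=1+\tfrac{1-2t}{\sigma}\,p.\tag{1}$$

**Definition 2.1.** An *invariant pair* is a random $(P,Q)\in\mathrm{Gr}^2$, given for each $N$, whose law is invariant under simultaneous conjugation by $\mathcal U(N)$. It has *correlation* $\rho\in[0,1]$ if $\operatorname{tr}(pq)\to\rho$ in probability.

Given $(P,Q)$, let $V_1,V_2:\mathbb C^d\to\mathbb C^N$ be independent uniform isometries onto the ranges of $P$ and $Q$. The channels of the pair are
$$\Phi_i:M_d\to M_k,\qquad \Phi_i(X)=\operatorname{Tr}_n(V_iXV_i^*).$$

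Each $\Phi_i$ is a Haar random channel. We study $\Phi_1\otimes\bar\Phi_2$, where $\bar\Phi_2$ is defined by $\bar V_2$. The independent pair has $\rho=0$, and we denote its law and expectation by $\mathbb P_0$ and $\mathbb E_0$. The pair $P=Q$ has $\rho=1$ and is the conjugate model, written in random input bases. The paper [CN] uses the complementary channels, whose outputs on pure states have the same nonzero eigenvalues.

Identify $\mathbb C^m\otimes\mathbb C^m$ with $M_m$, so that $A\otimes\bar B$ acts by $X\mapsto AXB^*$. Let $E_k\in M_k\otimes M_k$ be the projection onto the Bell vector $I_k/\sqrt k$. The *Bell state of the pair* is
$$\psi=V_1^*V_2/\|V_1^*V_2\|_2 .$$
Its image under $V_1\otimes\bar V_2$ is $PQ/\|PQ\|_2$. For $P=Q$ it is the input used in [CN]. It depends on the dilations $V_i$, so it cannot simply be read off from the channels.

### 2.2. Freeness and fluctuations

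Conditionally on its orbit, an invariant pair is $(UP_0U^*,UQ_0U^*)$ with $U$ Haar distributed. Along subsequences the joint moments of $(P_0,Q_0)$ converge, and then $\{P,Q\}$ is asymptotically free from $M_k$ by Voiculescu's theorem. The limits we compute in this way depend only on $\rho$. They therefore hold along the whole sequence and without conditioning.

Let $a_1,\dots,a_D\in M_k$ be Hermitian and traceless, with $\operatorname{tr}(a_ia_j)=\delta_{ij}$. For a word $v=v_1\cdots v_\ell$ in $\{1,\dots,D\}$, put
$$x_v(P)=a_{v_1}p\,a_{v_2}p\cdots p\,a_{v_\ell},\qquad \xi_v(P)=\operatorname{Tr}\big(x_v(P)p\big).$$
Set $\gamma=t^2+\rho\,t(1-t)$, the limit of $\operatorname{tr}(PQ)$.

**Lemma 2.2.** *For words $v,w$ of length $\ell$, in probability,*
$$\operatorname{tr}\big(QP\,x_v(P)\,PQ\,x_w(Q)^*\big)\to\delta_{vw}\,\gamma^2\rho^{\ell-1}.$$
*Moreover, the output of $\psi$ converges to $\gamma E_k+(1-\gamma)I/k^2$.*

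*Proof.* Split $QP$ and $PQ$ into their traces and their centered parts. A term containing a centered part is, after a cyclic rotation, an alternating product of centered elements. Its trace tends to zero. What remains is $\gamma^2\operatorname{tr}(x_v(P)x_w(Q)^*)$, and freeness pairs its letters from the middle outwards.

For $\ell=1$, the expectation of $a_i\otimes\bar a_j$ in the output therefore tends to $\gamma\delta_{ij}$. Those of $a_i\otimes I$ and $I\otimes\bar a_j$ tend to zero by freeness. Since $k^2E_k=I+\sum_i a_i\otimes\bar a_i$, this identifies the limit. ∎

For $\rho=1$ we recover the spectrum found in [CN].

The trace $\xi_v$ depends only on the *necklace* of $v$, that is, its class under rotation. Reversing $v$ conjugates $\xi_v$. Also, $\xi_v(P)$ is a function of $\Phi_1$, because $V_1^*aV_1=\Phi_1^*(a)$ for $a\in M_k$. By (1), every noncommutative polynomial $A$ with coefficients in $M_k$ satisfies
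$$\operatorname{Tr}A(P)=cN+\sum_{|v|\le\deg A}c_v\,\xi_v(P),\tag{2}$$
with coefficients independent of $N$.

**Lemma 2.3.** *The covariance of $\xi_v(P)$ and $\overline{\xi_w(Q)}$ converges to $\rho^{|v|}$ times the number of rotations taking $v$ to $w$. There are real functions $\eta_v$, one for each necklace, such that the pairs $(\eta_v(P),\eta_v(Q))$ converge jointly in law to independent pairs of standard Gaussians with correlations $\rho^{|v|}$. Each $\eta_v$ is a linear combination of the traces $\xi_w$.*

*Proof.* By [MSS], two deterministic families with limiting distributions, one of them conjugated by a Haar unitary, are asymptotically free of second order. This means that cumulants of traces of order at least three tend to zero. It also means that the covariance of two traces of centered, cyclically alternating words tends to the sum, over rotations, of the products of the normalized traces of matched letters. The limit is zero if the lengths differ.

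This gives the stated covariance, and the same formula with $\rho=1$ for two traces in $P$. The conditioning can be removed because $P$ and $Q$ are each uniform given the orbit, so conditional means and variances do not depend on it.

The means are $O(1/N)$, since $\mathbb E\,\xi_v/N$ has an expansion in $N^{-2}$ with zero constant term. For $\eta_v$, take the normalized real and imaginary parts of the $\xi_v$. ∎

There are at least $D^\ell/\ell$ necklaces of length $\ell$. Each is a power of a unique primitive necklace, so the cyclotomic identity gives
$$\Theta(y):=\prod_{\text{necklaces }v}(1-y^{|v|})^{-1}=\prod_{j\ge1}(1-Dy^j)^{-1},\qquad 0\le y<1/D.\tag{3}$$

### 2.3. Independent channels

Let $(\mathcal A,\tau)$ be the reduced free product of $M_k$ with the algebra generated by a projection $P_\infty$ of trace $t$. A *polynomial in the pair* is an operator
$$H=\sum_jA_j(P)\otimes\overline{B_j(Q)}$$
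on $\mathbb C^N\otimes\mathbb C^N$, where the $A_j,B_j$ are fixed noncommutative polynomials with coefficients in $M_k$. Substituting $P_\infty$ for $P$ and $Q$ defines $H_\infty\in\mathcal A\otimes_{\min}\bar{\mathcal A}$. There is a constant $K$ that bounds $\|H_\infty\|$, and $\|H\|$ for all $N,P,Q$.

We use the theorem of Belinschi and Capitaine [BCa, Theorem 1]. If $(X_i)$ and $(Y_j)$ are independent GUE matrices of the same size, then the norm of any polynomial in $(X_i\otimes I,I\otimes Y_j)$ converges almost surely to its norm in the minimal tensor product of two free semicircular systems.

**Lemma 2.4.** *For every $H$ and $\varepsilon>0$ there are $C,c>0$ such that*
$$\mathbb P_0\big(\|H\|>\|H_\infty\|+\varepsilon\big)\le Ce^{-cN}.$$

*Proof.* Write $M_N=M_b\otimes M_{N/b}$ with $M_k\subset M_b$, and fix a projection $e\in M_b$ of normalized trace $t$. Let $G$ be a normalized Ginibre matrix. Its blocks are linear combinations of independent GUE matrices.

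The range projection of $GeG^*$ is uniform in $\mathrm{Gr}$. The nonzero eigenvalues of $GeG^*$ are eventually bounded away from zero, so this projection is a fixed continuous function of $GeG^*$. Realize $P$ and $\bar Q$ independently in this way.

Strong convergence is preserved by matrix amplification and by continuous functional calculus. In the limit the trace is faithful and the projection is free from $M_k$. Thus $\|H\|\to\|H_\infty\|$ in probability.

Finally, $\|H\|$ is a Lipschitz function of two Haar unitaries for the Hilbert–Schmidt metric, with a constant independent of $N$. Concentration of measure gives the bound. ∎

## 3. Expansion of smooth spectral statistics

Here $H$ is a formally self-adjoint polynomial in the pair, and $\nu$ is the spectral distribution of $H_\infty$. The following estimate is uniform in the coupling.

**Proposition 3.1.** *There is a constant $C$ such that, for every $N$, every invariant pair and every smooth $\varphi$ on $[-K,K]$,*
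$$\Big|\mathbb E\operatorname{Tr}\varphi(H)-N^2\!\int\varphi\,d\nu\Big|\le C\|\varphi\|_{C^{18}}.$$

*Proof.* It suffices to prove the bound $C(1+r)^{16}$ when $\varphi$ is a real polynomial of degree $r$ with $|\varphi|\le1$ on $[-K,K]$. Indeed, the $r$-th Chebyshev coefficient of a smooth function is $O(r^{-18}\|\varphi\|_{C^{18}})$. Choose an integer $1\le m\le C(1+r)$ bounding the number of letters $P,Q$ in the monomials of $\varphi(H)$.

Condition on the orbit. By the decomposition into principal angles, $(P_0,Q_0)$ is a direct sum of $N/b$ pairs of rank $tb$ projections on $\mathbb C^b$. Let $\mu$ be the empirical measure of these pairs. The normalized trace of a word in $P_0,Q_0$ is a linear function of $\mu$.

*Step 1: rationality.* Consider a monomial with $j\le m$ letters. By the Weingarten formula [CS], its normalized expectation is a sum over $\alpha,\beta\in S_j$ of terms
$$N^{\#\beta+\#(\alpha^{-1}\pi)-\#\pi}\,\operatorname{Wg}(N,\alpha\beta^{-1})\,T_{\alpha,\beta}(\mu).$$
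Here $\#$ counts cycles, and $\pi$ has at most two cycles, which encode the two traces. The function $T_{\alpha,\beta}$ is a polynomial in $\mu$ of degree at most $m$, independent of $N$.

Write $|\alpha|=j-\#\alpha$. Then $\operatorname{Wg}(N,\alpha)$ is $N^{-j-|\alpha|}$ times a series in $N^{-2}$. The leading power of $N$ in the above term is therefore
$$|\pi|-|\beta|-|\beta^{-1}\alpha|-|\alpha^{-1}\pi|,$$
which is even and nonpositive.

For $N\ge j$, the Weingarten function is a linear combination of the products $\prod_{\square\in\lambda}(N+c(\square))^{-1}$ with $\lambda\vdash j$. Here $c(\square)$ is the content of a box, its column index minus its row index. Put $g(x)=\prod_{c=1}^m(1-c^2x^2)^m$. It follows that, for $N>m$,
$$N^{-2}\,\mathbb E\operatorname{Tr}\varphi(H)=f(\mu,1/N)/g(1/N),$$
where $f$ is a polynomial of degree at most $m$ in $\mu$, and an even polynomial of degree at most $3m^2$ in $x$. Repeating the blocks and using asymptotic freeness gives $f(\mu,0)=\int\varphi\,d\nu$.

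*Step 2: interpolation in $\mu$.* We use Markov's inequality: a polynomial of degree $m$ bounded by $M$ on an interval of length $\delta$ has derivative at most $2m^2M/\delta$ there.

Let $N_0=36bm^4$ and $N'=bJ\ge N_0$. Put $F=f(\cdot,1/N')$, and let $M$ be the supremum of $|F|$ over all probability measures on pairs of rank $tb$ projections. We have $|F|\le1$ at empirical measures of $J$ pairs, since these come from matrices of size $N'$.

Markov's inequality along segments bounds the derivative of $F$ at $\mu_0$ in the direction $\mu_1-\mu_0$ by $2m^2M$. Hence it is at most $4m^2M$ in any direction $\mu_1-\mu_2$. Applying this twice bounds the second derivative in such a direction by $16m^4M$.

Write a probability measure $\mu_0$ as the average of $J$ copies of itself. Replace the copies, one at a time, by Dirac masses at independent samples from $\mu_0$. The first order Taylor terms have mean zero, so
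$$|F(\mu_0)|\le1+8m^4M/J .$$
Thus $M\le2$.

*Step 3: interpolation in $x$.* Put $\delta=1/N_0$. By Step 2, $|f(\mu,\cdot)|\le2$ on a subset of $[0,\delta]$ with gaps at most $b\delta^2$. By Markov's inequality, its supremum $M'$ on $[0,\delta]$ satisfies
$$M'\le2+18m^4b\delta M'=2+M'/2.$$
So $M'\le4$, and two more applications bound the second derivative by $Cm^{16}$. Since $f$ is even,
$$|f(\mu,x)-f(\mu,0)|\le Cm^{16}x^2\qquad(0\le x\le\delta).$$
Also $0\le1-g(x)\le m^4x^2$ on this interval. This proves the claim for $N\ge N_0$. For $N<N_0$, the trivial bound $2N^2$ suffices. ∎

**Corollary 3.2.** *For smooth $\varphi$ and an invariant pair of correlation $\rho$, the limit*
$$\Delta_\rho(\varphi)=\lim_{N\to\infty}\big(\mathbb E\operatorname{Tr}\varphi(H)-\mathbb E_0\operatorname{Tr}\varphi(H)\big)$$
*exists. It depends on the pair only through $\rho$, and it is continuous in $\rho$.*

*Proof.* Suppose first that $\varphi$ is a polynomial. By (2), the difference is a fixed linear combination of the covariances in Lemma 2.3, so it converges to a polynomial in $\rho$. In general the difference is at most $2C\|\varphi\|_{C^{18}}$, uniformly in $N$ and in the pair. Approximate $\varphi$ by polynomials in $C^{18}$. ∎

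## 4. Detecting the correlation

Two sequences of laws are *mutually contiguous* if the same sequences of events have vanishing probability under both.

**Theorem 4.1.** *Compare the law of $(\Phi_1,\Phi_2)$ with its law under $\mathbb P_0$.*

1. *For every invariant pair of correlation $\rho\ge\rho_c$, the total variation distance tends to $1$.*
2. *For every $0<\rho<\rho_c$ there is an invariant pair of correlation $\rho$ for which the two laws are mutually contiguous. For this pair, if $\Sigma$ is any density matrix computed from $(\Phi_1,\Phi_2)$, then $n\langle\psi,\Sigma\psi\rangle$ is bounded in probability.*

For the pair in (2), every statement that holds with high probability for independent channels remains true. This includes statements about capacities or arbitrarily high tensor powers.

### 4.1. A noise with geometric decay

We recall the harmonic analysis of the Grassmannian [JC, Ro]. We have $L^2(\mathrm{Gr})=\bigoplus_\lambda\mathcal H_\lambda$, over partitions with at most $\min(d,N-d)$ rows. The space $\mathcal H_\lambda$ is irreducible, with highest weight $(\lambda_1,\lambda_2,\dots,-\lambda_2,-\lambda_1)$. The polynomials of degree at most $\ell$ in the entries of $P$ form $\bigoplus_{|\lambda|\le\ell}\mathcal H_\lambda$.

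An invariant Markov kernel acts on $\mathcal H_\lambda$ by a scalar $\theta_\lambda$. The Casimir eigenvalue on $\mathcal H_\lambda$ is $2\sum_i\lambda_i(\lambda_i+N+1-2i)$. So Brownian motion at time $s$, suitably normalized, has
$$\theta_\lambda=\prod_{\square\in\lambda}e^{-s(1+2c(\square)/N)}.\tag{4}$$

This decays too slowly on tall diagrams. We compensate with a second operation that damps them. Its eigenvalues are those of a Radon transform, a classical subject [Gr], and we include a short derivation.

**Lemma 4.2.** *For each $\rho\in(0,1)$ there is an invariant pair of correlation $\rho$, with a smooth density $h$ with respect to $\mathbb P_0$, such that*
$$0\le\theta_\lambda\le\rho_N^{|\lambda|}\quad\text{for all }\lambda,\qquad\text{where }\rho_N\to\rho.$$

*Proof.* Let $0<u<t$ with $uN$ an integer. Choose a uniform subprojection $S\le P$ of rank $uN$, and then a uniform $P'\ge S$ of rank $d$. Obtain $Q$ by running Brownian motion from $P'$ for a time $s>0$. The last step makes the density smooth.

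Let $\mathsf S_\lambda$ be the Schur functor, and put $[z]_\lambda=\prod_{\square\in\lambda}(z+c(\square))$. Schur's lemma and the hook content formula give
$$\mathbb E[\mathsf S_\lambda(S)\mid P]=\frac{[uN]_\lambda}{[d]_\lambda}\,\mathsf S_\lambda(P).$$

Let $f_\lambda(A)$ be the matrix coefficient of $\mathsf S_\lambda(A)$ between a highest and a lowest weight vector. On $\mathrm{Gr}$ it is a nonzero extremal weight vector of $\mathcal H_\lambda$. It is a product of minors in the top right corner of $A$. These minors avoid the diagonal, because $\lambda$ has at most $N/2$ rows. Hence $f_\lambda(I-A)=(-1)^{|\lambda|}f_\lambda(A)$.

Since $I-P'$ is a uniform subprojection of $I-S$, we obtain
$$\mathbb E[f_\lambda(P')\mid S]=\frac{[N-d]_\lambda}{[N-uN]_\lambda}f_\lambda(S),\qquad 
\mathbb E[f_\lambda(S)\mid P]=\frac{[uN]_\lambda}{[d]_\lambda}f_\lambda(P).$$
Thus $\theta_\lambda=0$ if $\lambda$ has more than $uN$ rows. Otherwise,
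$$\theta_\lambda=\prod_{\square\in\lambda}F\Big(\frac{c(\square)}N\Big),\qquad 
F(x)=e^{-s(1+2x)}\,\frac{(u+x)(1-t+x)}{(t+x)(1-u+x)},$$
and all the arguments lie in $x>-\min(u,1-t)$. On this interval $F$ is positive, and
$$(\log F)''=\frac1{(t+x)^2}-\frac1{(u+x)^2}+\frac1{(1-u+x)^2}-\frac1{(1-t+x)^2}<0 .$$
We now choose
$$2s=\frac1u-\frac1t+\frac1{1-t}-\frac1{1-u}>0.$$
Then $F'(0)=0$, so $F\le F(0)$ and $\theta_\lambda\le F(0)^{|\lambda|}$. As a function of $u$, the value $F(0)$ is continuous, and tends to $0$ and $1$ at the two ends of $(0,t)$. We can therefore choose $u=u_N$ so that $\rho_N:=F(0)\to\rho$.

It remains to check the correlation. Let $\phi_\lambda(P,Q)$ be the reproducing kernel of $\mathcal H_\lambda$, normalized to equal $1$ on the diagonal. Then $\mathbb E\phi_\lambda=\theta_\lambda$ and $\phi_{(1)}=\operatorname{tr}(pq)$, so $\operatorname{tr}(pq)$ has mean $\rho_N$.

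The kernel $\phi_{(1)}^2$ is positive definite, so it is a convex combination $\sum_{|\lambda|\le2}c_\lambda\phi_\lambda$. Under $\mathbb P_0$, concentration makes $\phi_{(1)}$ subgaussian at scale $1/N$. Therefore
$$c_\emptyset=\mathbb E_0\phi_{(1)}^2=O(N^{-2}),\qquad c_{(1)}=(N^2-1)\,\mathbb E_0\phi_{(1)}^3=O(N^{-1}).$$
It follows that $\mathbb E\phi_{(1)}^2\le\rho_N^2+O(1/N)$, and the variance tends to zero. ∎

### 4.2. Counting invariants

Let $h$ be the density in Lemma 4.2. For $w\in\mathcal U(n)$, write $h_w=h(P,wQw^*)$. Define
$$L=\int h_w\,dw,\qquad \Gamma=\int h_w\,|w\rangle\langle w|\,dw,$$
where $\Gamma$ is an operator on the Hilbert space $M_n$. Replacing $V_2$ by $wV_2$ does not change $\Phi_2$. So the channels have the same law under $h\,\mathbb P_0$ as under $L\,\mathbb P_0$.

**Lemma 4.3.** *If $y=\rho_N^2<1/D$, then*
$$\mathbb E_0L^2\le\Theta(y),\qquad \mathbb E_0\operatorname{Tr}\Gamma^2\le\frac{1+y}{1-Dy}\,\Theta(y).$$

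*Proof.* Let $\chi_\lambda$ be the character of $\mathcal H_\lambda$, restricted to $\mathcal U(n)$. Expanding $h$ in reproducing kernels gives
$$\mathbb E_0[h_wh_{w'}]=\sum_\lambda\theta_\lambda^2\,\chi_\lambda(w^*w').$$
Integrating against $1$ and against $|\operatorname{Tr}w^*w'|^2$, we find
$$\mathbb E_0L^2=\sum_\lambda\theta_\lambda^2\dim\mathcal H_\lambda^{\,\mathcal U(n)},\qquad 
\mathbb E_0\operatorname{Tr}\Gamma^2=\sum_\lambda\theta_\lambda^2\dim(\mathcal H_\lambda\otimes M_n)^{\mathcal U(n)}.$$

By [Pr], the conjugation invariant polynomials in a tuple of $n\times n$ matrices are generated by traces of words. The equivariant polynomial maps into $M_n$ are spanned by invariants times words. Apply this to the $k^2$ blocks of $P$. By averaging, every invariant or equivariant polynomial on $\mathrm{Gr}$ is the restriction of one on $M_N$ of no larger degree.

By (2), the invariants of degree at most $\ell$ are spanned by the monomials in the $\xi_v$ of total length at most $\ell$. The generating function of these monomials is $\Theta$.

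Since $P^2=P$, the words in the blocks are spanned by $I_n$ and the matrices
$$\operatorname{Tr}_k(aPa_{v_1}P\cdots a_{v_{j-1}}P),$$
with $a$ in a basis of $M_k$. Their generating function is
$$1+\frac{k^2y}{1-Dy}=\frac{1+y}{1-Dy}.$$

We have thus bounded the partial sums, over $|\lambda|\le\ell$, of both sequences of dimensions. Since $\theta_\lambda^2\le y^{|\lambda|}$, summation by parts completes the proof. ∎

### 4.3. Proof of Theorem 4.1

*Proof of (1).* Consider the statistic
$$\sum_{|v|\le\ell}\rho^{|v|}\eta_v(P)\eta_v(Q),$$
summed over necklaces. It is a function of the channels. Put $s_\ell=\sum_{|v|\le\ell}\rho^{2|v|}$.

By Lemma 2.3, the limiting law of the statistic has mean $0$ under $\mathbb P_0$ and mean $s_\ell$ for the correlated pair. In both cases its variance is at most $2s_\ell$. Comparing the statistic with $s_\ell/2$ gives a test with limiting error probabilities at most $8/s_\ell$. Finally, $s_\ell\ge\sum_{j\le\ell}(D\rho^2)^j/j\to\infty$.

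*Proof of contiguity in (2).* We follow the conditioning argument of [Ja]. Take the pair of Lemma 4.2. Let $L_\infty$ be the density of the Gaussian limit in Lemma 2.3 with respect to its version for $\rho=0$. Since $\sum_v\rho^{2|v|}<\infty$, Kakutani's theorem shows that $L_\infty$ exists and is almost surely positive.

A Gaussian pair of correlation $r$ contributes a factor $(1-r^2)^{-1}$ to the second moment. Hence $\mathbb EL_\infty^2=\Theta(\rho^2)$, by (3).

Let $g$ be a bounded continuous function of finitely many coordinates, and let $g_N$ be its value at $(\eta(P),\eta(Q))$. Then $\mathbb E_0[Lg_N]=\mathbb Eg_N\to\mathbb E[L_\infty g]$. Together with Lemma 4.3, this gives
$$\limsup_N\mathbb E_0(L-g_N)^2\le\mathbb E(L_\infty-g)^2 .$$
The right side can be made arbitrarily small. Thus $L\to L_\infty$ in law under $\mathbb P_0$. The limit is positive and has mean one, so Le Cam's first lemma gives mutual contiguity.

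*Proof of the fidelity bound in (2).* Define $J:M_n\to M_d$ by $Jw=V_1^*(I_k\otimes w)V_2$. Its norm between the Hilbert–Schmidt spaces is at most $\sqrt k$. The substitution $V_2\mapsto wV_2$ preserves both $\mathbb P_0$ and $\Sigma$. Averaging over $w$ gives
$$\mathbb E\big[\operatorname{Tr}(PQ)\langle\psi,\Sigma\psi\rangle\big]
=\mathbb E_0\operatorname{Tr}(J^*\Sigma J\,\Gamma)
\le k\,\mathbb E_0\|\Gamma\|
\le k\big(\mathbb E_0\operatorname{Tr}\Gamma^2\big)^{1/2}.$$
This is bounded by Lemma 4.3, while $\operatorname{Tr}(PQ)/N\to\gamma>0$ in probability. ∎

## 5. Tensor products of correlated random channels

Let $\mathcal K_N$ be the set of all output states of $\Phi_1\otimes\bar\Phi_2$. For $\ell\ge1$, define
$$T_\ell=\sum_{|v|=\ell}V_1^*x_v(P)V_1\otimes\overline{V_2^*x_v(Q)V_2},$$
where the sum is over words. This is a Hermitian matrix of size $d^2$. Expanding $p$ and $q$ shows that it is a polynomial in the matrices $\Phi_1^*(a_i)\otimes I$ and $I\otimes\overline{\Phi_2^*(a_i)}$. So it can be computed from the channels alone.

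The first of these matrices is
$$T_1=(\Phi_1\otimes\bar\Phi_2)^*(k^2E_k-I).$$
It measures the overlap of the output with the Bell state, as in the argument of [HW]. The others play the role of its non-backtracking powers. The operator
$$H_\ell=(V_1\otimes\bar V_2)\,T_\ell\,(V_1\otimes\bar V_2)^*$$
is a polynomial in the pair, with the same nonzero eigenvalues as $T_\ell$.

**Theorem 5.1.** *Consider any invariant pair of correlation $\rho$.*

1. *If $\rho\le\rho_c$, then $\|H\|\to\|H_\infty\|$ in probability for every polynomial $H$ in the pair. The output set $\mathcal K_N$ converges in probability, in Hausdorff distance, to a set $\mathcal K$ depending only on $k$ and $t$. In particular, the minimum output entropy of $\Phi_1\otimes\bar\Phi_2$ has the same limit as for independent channels.*
2. *If $\rho>\rho_c$, there are $\ell$ and $\Lambda>\|(H_\ell)_\infty\|$, depending only on $k,t,\rho$, with the following property. The spectral projection $\Pi$ of $T_\ell$ on $(\Lambda,\infty)$ is nonzero with probability tending to one, and has bounded expected rank. The state $\Sigma=\Pi/\operatorname{Tr}\Pi$, defined arbitrarily if $\Pi=0$, satisfies*
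$$\liminf_{N\to\infty}\mathbb E\langle\psi,\Sigma\psi\rangle>0 .$$

We first need a Haagerup inequality. It is a special case of the Khintchine inequalities of [RX], and we recall the argument. Let $\kappa^2=\max\big(\|p\|^2,\sum_i\|a_i\|^2\big)$.

**Lemma 5.2.** *We have $\|(H_\ell)_\infty\|\le16\kappa^2\ell^2D^{\ell/2}$.*

*Proof.* Write $x_v=x_v(P_\infty)$. We claim that, for arbitrary operators $c_v$,
$$\Big\|\sum_{|v|=\ell}x_v\otimes c_v\Big\|\le4\kappa\ell\Big(\sum_v\|c_v\|^2\Big)^{1/2}.\tag{5}$$

On the free product Hilbert space, each centered letter $z$ is a sum $z^++z^0+z^-$. Here $z^+$ prepends $z$ to reduced words that do not begin in its algebra, and $z^-=(z^+)^*$. The operator $z^0$ is the compression of $z$ to the words that do begin in its algebra.

Expand the $2\ell-1$ letters of $x_v$ in this way. A nonzero term consists of creation operators, then at most one $z^0$, then annihilation operators. There are $4\ell-1$ such patterns.

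Fix a pattern. The possible creation prefixes are partial isometries with orthogonal ranges, and so are the adjoints of the annihilation suffixes. The contribution of the pattern is thus a row contraction, times an operator matrix indexed by prefixes and suffixes, times a column contraction.

The norm of that matrix is at most the $\ell^2$ norm of the norms of its entries. By Cauchy–Schwarz in the middle letter, this is at most $\kappa(\sum_v\|c_v\|^2)^{1/2}$. This proves (5).

A single term in (5) gives $\|x_v\|\le4\kappa\ell$. Now take $c_v=\bar x_v$ and compress by $P_\infty\otimes\bar P_\infty$. ∎

*Proof of Theorem 5.1(1).* Replacing $H$ by $H^*H$, we may assume that it is self-adjoint. Its normalized moments converge by freeness in each leg, and the trace of $\mathcal A\otimes_{\min}\bar{\mathcal A}$ is faithful. This gives the lower bound on $\|H\|$.

For the upper bound, take a smooth $0\le\varphi\le1$ that vanishes for $|x|\le\|H_\infty\|+\varepsilon$ and equals one for $|x|\ge\|H_\infty\|+2\varepsilon$. Lemma 2.4 gives $\mathbb E_0\operatorname{Tr}\varphi(H)\to0$.

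Suppose first that $0<\rho<\rho_c$, and take the special pair of Lemma 4.2. The spectrum of $H$ is unchanged by $Q\mapsto wQw^*$, because $w$ commutes with $M_k$. Lemmas 4.3 and 2.4 therefore give
$$\mathbb E\operatorname{Tr}\varphi(H)=\mathbb E_0[L\operatorname{Tr}\varphi(H)]
\le N^2\big(\mathbb E_0L^2\big)^{1/2}\big(Ce^{-cN}\big)^{1/2}\to0.$$
So $\Delta_\rho(\varphi)=0$ on $(0,\rho_c)$, and by continuity on $[0,\rho_c]$.

By Corollary 3.2, $\mathbb E\operatorname{Tr}\varphi(H)\to0$ for *every* invariant pair with correlation in $[0,\rho_c]$. Markov's inequality gives the upper bound on $\|H\|$.

Finally, for $X\ge0$ in $M_k\otimes M_k$,
$$\max_{Z\in\mathcal K_N}\operatorname{Tr}(XZ)=\|(P\otimes\bar Q)X(P\otimes\bar Q)\|.$$
These support functions converge and are uniformly Lipschitz. Hausdorff convergence follows, and the entropy is continuous on states. ∎

*Proof of Theorem 5.1(2).* Lemma 2.2 gives
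$$\langle\psi,T_\ell\psi\rangle\to\gamma D^\ell\rho^{\ell-1}$$
in probability. Put $\Lambda=16\kappa^2\ell^2D^{\ell/2}+1$. Since $D\rho>\sqrt D$, we can choose $\ell$ so that the limit exceeds $\Lambda+2$.

Let $K$ be a uniform bound on $\|T_\ell\|$. Since
$$\langle\psi,T_\ell\psi\rangle\le\Lambda+K\langle\psi,\Pi\psi\rangle,$$
we have $\langle\psi,\Pi\psi\rangle\ge1/K$ with probability tending to one.

Apply Proposition 3.1 to $H_\ell$, with a smooth $\varphi\ge0$ that vanishes below $\Lambda-1$ and equals one above $\Lambda$. By Lemma 5.2, $\int\varphi\,d\nu=0$, and so $\mathbb E\operatorname{Tr}\Pi\le C$. Thus $\operatorname{Tr}\Pi\le2C$ with probability at least $1/2$. We conclude that
$$\liminf_N\mathbb E\langle\psi,\Sigma\psi\rangle\ge\frac1{4CK}.\qquad∎$$

## 6. The model $t=1/k$ and discussion

Theorem 5.1 uses polynomials of high degree to see the transition. For $t=1/k$ and large $k$, it can already be seen in the outputs. Let
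$$f_N=\max_{Z\in\mathcal K_N}\operatorname{Tr}(E_kZ)$$
be the largest overlap of an output with the Bell state.

**Theorem 6.1.** *Let $t=1/k$, and consider any invariant pair of correlation $\rho$. The following bounds hold with errors tending to zero in probability as $N\to\infty$.*

1. *If $\rho\le\rho_c$, then*
$$k^2f_N\le\frac{4k(\sqrt k+1)^2}{(\sqrt k-1)^4}+o(1).$$
2. *If $y=(k-1)\rho>1$, then*
$$k^2f_N\ge(1-k^{-2})\Big(2+y+\frac1y\Big)-o(1).$$

*Consequently, for each $c>1$ and all sufficiently large $k$, the set $\mathcal K_N$ does not converge to $\mathcal K$ when $\rho\ge c\rho_c$.*

*Proof.* (1) By Theorem 5.1, we may assume that the channels are independent. Their Kraus operators can be realized as
$$G_i\Big(\sum_jG_j^*G_j\Big)^{-1/2},$$
with $k$ independent normalized Ginibre matrices $G_i$ of size $n$. The smallest eigenvalue of $\sum_jG_j^*G_j$ tends to $(\sqrt k-1)^2$. Hence
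$$f_N\le\frac{\|\sum_iG_i\otimes\bar G_i'\|^2}{k(\sqrt k-1)^4}+o(1).$$

By [BCa], the norm converges to $\|\sum_ic_i\otimes c_i\|$ for a free circular family $(c_i)$. Write $c_i=l_i+m_i^*$, where the $l_i,m_i$ are isometries with orthogonal ranges. The four resulting sums have norms at most $\sqrt k,\sqrt k,1,1$. This gives (1).

(2) Let $W_\alpha$ be the $k^2$ Weyl unitaries in $M_k$. Put $P_\alpha=W_\alpha PW_\alpha^*$ and $Q_\alpha=W_\alpha QW_\alpha^*$, and define
$$R_\alpha=P_\alpha\otimes\bar Q_\alpha,\qquad S=\sum_\alpha R_\alpha .$$
The unitaries $W_\alpha\otimes\bar W_\alpha$ form a group with average $E_k$. So $S$ commutes with $E_k$, and
$$SE_k=k^2E_k(P\otimes\bar Q)E_k$$
has norm $k^2f_N$. The unit vector $\Omega=I_N/\sqrt N$ lies in the range of $E_k$.

Consider the non-backtracking sums
$$B_m=\sum_{\alpha_i\ne\alpha_{i+1}}(R_{\alpha_1}-t^2)\cdots(R_{\alpha_m}-t^2).$$
We have
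$$R_\alpha-t^2=t\sigma(p_\alpha\otimes I+I\otimes\bar q_\alpha)+\sigma^2p_\alpha\otimes\bar q_\alpha .$$
Since $t\le1/2$, relation (1) has nonnegative coefficients. Thus $\langle\Omega,B_m\Omega\rangle$ is a nonnegative combination of traces $\operatorname{tr}(AB^*)$, where $A$ and $B$ are reduced words in the $p_\alpha$ and the $q_\alpha$ respectively.

The pairs $\{P_\alpha,Q_\alpha\}$ are asymptotically free, because $W_\alpha^*W_\beta$ is traceless for $\alpha\ne\beta$. So such a trace tends to $\rho^j$ if the two words have the same sequence of $j$ indices, and to zero otherwise. Put $\omega=1-k^{-2}$. Keeping only the terms of length $m$ in both legs gives
$$\lim_N\langle\Omega,B_m\Omega\rangle\ge(D\sigma^2\rho)^m=(\omega y)^m.\tag{6}$$

On the other hand, $(R_\alpha-t^2)^2=(1-2t^2)(R_\alpha-t^2)+t^2(1-t^2)$. It follows that $B_1$ and $B_2$ are polynomials in $S$, and that
$$B_{m+1}=(S-2\omega)B_m-\omega^2B_{m-1}\qquad(m\ge2).$$

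Fix $1\le z<y$. For $0\le x\le\omega(2+z+1/z)$, both roots of $\zeta^2-(x-2\omega)\zeta+\omega^2$ have modulus at most $\omega z$. Therefore, on the event $k^2f_N\le\omega(2+z+1/z)$,
$$|\langle\Omega,B_m\Omega\rangle|\le Cm(\omega z)^m,$$
with $C$ independent of $m$ and $N$. For a large fixed $m$, comparison with (6) shows that this event has vanishing probability. Let $z\to y$.

For the last assertion, the bound in (1) tends to $4$ as $k\to\infty$. When $\rho\ge c\rho_c$, the bound in (2) has lower limit at least $2+c+1/c>4$. ∎

We close with three remarks on the scope of the results.

First, Theorem 5.1 holds for every coupling, but Theorem 4.1(2) cannot. Take a uniform pair of commuting projections with $\operatorname{rank}PQ=\lfloor t^2N\rfloor$. Its correlation is zero. Such pairs have codimension $(4\sigma^4+o(1))N^2$ in $\mathrm{Gr}^2$. The channels determine $P$ and $Q$ up to conjugation by $\mathcal U(n)$, which adds at most $n^2$ dimensions. So if $2kt(1-t)>1$, the law of these channels is singular with respect to the independent law for large $N$, although their strong limit is the independent one.

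Second, suppose that $Q$ is obtained from $P$ by Brownian motion alone. Then (4) gives $\rho=e^{-s}$ and $\theta_\lambda\le\rho^{\max(t,1-t)|\lambda|}$. The proofs of Lemma 4.3 and of the fidelity bound apply whenever $\rho^{\max(t,1-t)}<\rho_c$, and rule out reliable detection and estimation in that range. For this coupling we do not know whether they remain impossible all the way up to $\rho_c$.

Third, for fixed $k$, we have not determined the correlation at which the output set first changes. Theorem 5.1 shows that it is at least $\rho_c$. For $t=1/k$, Theorem 6.1 shows that it is asymptotic to $\rho_c$ as $k\to\infty$.
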